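# The Limit of Offline Acceleration in Projection-free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan and Zhang (2021) turned the $O(1/N^2)$ offline rate of Frank-Wolfe over strongly convex sets into regret bounds of $O(T^{2/3})$ for convex losses and $O(\sqrt T)$ for strongly convex losses. We determine how much regret an offline rate can buy. Suppose that $N$ linear optimization calls solve every projection problem over the decision set to objective error $O(N^{-r})$, where $r\ge1$. With one call per round, the optimal dimension-free regret guaranteed by this hypothesis is $\Theta(T^{(r+2)/(2r+2)})$ for convex losses and $\Theta(T^{2/(r+2)})$ for strongly convex losses. At $r=2$, these are exactly the exponents of Wan and Zhang. The lower bounds hold for randomized learners, oblivious linear or quadratic losses, and high-dimensional sets lying between concentric balls of radii 1 and 3. The hard sets are not strongly convex. They show that any improvement over strongly convex sets must use more than the $O(1/N^2)$ rate.

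## Introduction

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal K$ and then sees a convex loss $f_t$. After $T$ rounds, it is judged by its regret
$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$
A projection-free learner accesses $\mathcal K$ through linear optimization. With one call per round, online Frank-Wolfe has regret $O(T^{3/4})$ (Hazan and Kale 2012).

Offline, strong convexity of the set and the objective improves the error of $N$ Frank-Wolfe steps from $O(1/N)$ to $O(1/N^2)$ (Garber and Hazan 2015). Wan and Zhang (2021) asked whether this gain carries over to online learning. They obtained $O(T^{2/3})$ regret for convex losses and $O(\sqrt T)$ for strongly convex losses.

Both bounds remain far from the $O(\sqrt T)$ and $O(\log T)$ available with projections, so one may suspect that the passage from offline to online is wasteful. The learner solves a slowly changing sequence of problems over a single set, and it may reuse every earlier oracle answer.

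We prove that, in the worst case, no better passage exists. For each $r\ge1$, we construct sets on which every projection problem can be solved at rate $O(N^{-r})$, while every learner suffers the regret in Table 1. A simple blocking algorithm attains these bounds. Even linear offline convergence, at rate $e^{-N/(2k)}$, can leave a regret of $\Omega(\sqrt{kT})$ when $T\ge k^2$.

| Offline error | Convex losses | Strongly convex losses |
|---|---|---|
| $O(N^{-1})$ | $\Theta(T^{3/4})$ (known) | $\Theta(T^{2/3})$ |
| $O(N^{-2})$ | $\Theta(T^{2/3})$ | $\Theta(\sqrt T)$ |
| $O(N^{-4})$ | $\Theta(T^{3/5})$ | $\Theta(T^{1/3})$ |
| $O(N^{-r})$ | $\Theta(T^{(r+2)/(2r+2)})$ | $\Theta(T^{2/(r+2)})$ |

Table 1: Optimal regret with one call per round, for the worst family of sets having a given offline rate. The dimension may grow with $T$.

## Related Work

Garber and Hazan (2016) used a linearly convergent offline method to obtain optimal dependence on $T$ over polytopes. For strongly convex losses over general sets, $O(T^{2/3})$ regret is due to Wan and Zhang (2021) and Garber and Kretzu (2021). Our upper bound combines the regret decomposition of Wan and Zhang with blocking as in Garber and Kretzu (2022), and needs no new technique.

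Over strongly convex sets, Mhammedi (2022) achieved $\widetilde O(\sqrt T)$ regret for convex losses with two calls per round. The optimal offline rate over these sets is $\Theta(N^{-4})$ (Pokutta 2026; see also Grimmer and Liu 2026). Table 1 shows that even this rate does not account for Mhammedi's bound.

The closest works prove $\Omega(T^{3/4})$ regret over general sets (Weibel et al. 2026; Aggarwal 2026; see also Sinha 2026). They give the first entry of Table 1. The entries with $r>1$ require sets that are also provably easy offline, and we build these from their constructions.

From Weibel et al., we take a chain of vertices that share a walk with orthogonal steps and each have a private coordinate. We also use their quadratic energy on the chain and their argument for hiding it, which follows Woodworth and Srebro (2016). Our main additions are a padding of the vertices and an offline solver that exploits it to jump along the chain. Our second example modifies Aggarwal's product of cubes and a simplex, which rests on the sparsity bound of Jaggi (2013) and Lan (2013).

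## Main Results

### Preliminaries

Norms are Euclidean, $\mathbb B$ is the unit ball, and $\Pi$ is the projection onto $\mathcal K$. A *body* is a compact convex set in a finite-dimensional space with $0\in\mathcal K\subseteq3\mathbb B$. An *oracle* maps each query $\theta$ to a maximizer of $\langle\theta,\cdot\rangle$ over $\mathcal K$.

**Definition 1** *A family is a collection of bodies, each carrying a public label that specifies its ambient space and possibly other parameters. Offline solvers and online learners both know the family and the label, and have access to an oracle.*

Only oracle calls are counted. A learner must play in $\mathcal K$ and sees all of $f_t$ after playing.

**Definition 2** *A family has offline rate $r$ if there are a constant $C$ and a deterministic solver with the following property. For every body in the family, every oracle, every target $y$ and every $N\ge1$, the solver makes at most $N$ calls and returns $x\in\mathcal K$ with*
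$$\operatorname{err}(x):=\|x-y\|^2-\|\Pi(y)-y\|^2\le CN^{-r}.$$

The optimality condition for $\Pi(y)$ gives
$$\|x-\Pi(y)\|^2\le\operatorname{err}(x).\tag{1}$$

Definition 2 yields the same rate for every $\beta$-smooth, $\mu$-strongly convex objective $f$, by the standard inexact projected gradient argument. Let $x^*$ be the minimizer and $e(x)=f(x)-f(x^*)$. If $x^+$ has error $\delta$ for the target $x-\nabla f(x)/\beta$, then $f(x^+)\le f(z)+\frac\beta2(\|z-x\|^2+\delta)$ for all $z\in\mathcal K$. Taking $z=x^*$ bounds the error after the first step. Taking $z=x+\frac{\mu}{2\beta}(x^*-x)$ gives $e(x^+)\le(1-\frac{\mu}{4\beta})e(x)+\frac{\beta\delta}2$. Spending $\lceil(1-\frac\mu{8\beta})^{-i/r}\rceil$ calls on step $i$ therefore gives error $O(N^{-r})$ after $N$ calls.

**Assumption 1** *Each loss is convex, and its subgradients at points of $\mathcal K$ have norm at most $G$.*

### From an Offline Rate to Regret

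Let $g_t\in\partial f_t(x_t)$ and $y_1=0$. For convex and $\lambda$-strongly convex losses, respectively, define
$$y_{t+1}=-\eta\sum_{i\le t}g_i,\qquad y_{t+1}=\frac1t\sum_{i\le t}\Big(x_i-\frac{g_i}\lambda\Big).\tag{2}$$

**Algorithm 1** Delayed offline solves

1. **Input:** a solver, a number $B$ of calls per round, and epoch lengths $L(\cdot)$.
2. Set $t_1=1$ and $t_{j+1}=t_j+L(t_j)$. Epoch $j$ consists of rounds $t_j,\dots,t_{j+1}-1$.
3. During epoch $j$, run the solver on $y_{t_j}$ with budget $BL(t_j)$, making at most $B$ calls per round.
4. Throughout epoch $j$, play the output computed in epoch $j-1$, or $0$ if $j=1$.

**Theorem 1** *Consider a family with offline rate $r\ge1$ and integers $T\ge2$, $B\ge1$. Under Assumption 1, Algorithm 1 with suitable parameters has regret*
$$O\big(\sqrt T+T(BT)^{-r/(2r+2)}\big).$$
*For $\lambda$-strongly convex losses, it has regret*
$$O\big(\log T+T(BT)^{-r/(r+2)}\big).$$
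*The constants depend only on $C$, $r$, $G$ and, in the second case, $\lambda$.*

The terms $\sqrt T$ and $\log T$ are needed even with projections (Abernethy et al. 2008). Our main theorem shows that the other terms are needed too.

### Sets That Are Easy Offline and Hard Online

**Theorem 2** *For every $r\ge1$, there is a family with offline rate $r$, all of whose bodies satisfy $\mathbb B\subseteq\mathcal K\subseteq3\mathbb B$, with the following property. Let $T,B\ge1$ be integers, and consider any randomized learner that makes at most $BT$ calls in total.*

*(a) There are a body, an oracle and a fixed sequence of linear losses with $G\le3$ such that*
$$\mathbb E R(T)\ge\tfrac1{40}\,T(BT)^{-r/(2r+2)}.$$

*(b) There are a body, an oracle and a fixed sequence of quadratic losses with identity Hessian and $G\le6$ such that*
$$\mathbb E R(T)\ge\tfrac1{512}\,T(BT)^{-r/(r+2)}.$$

*For fixed $r$, these bodies have dimension polynomial in $BT$.*

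To construct the bodies, take positive integers $n,k$, a tolerance $\zeta\in(0,1]$, and $\tau>0$ with
$$\tau^2\big(n+k(k+1)\big)\le1.\tag{3}$$
These four numbers form the label. Put
$$\Delta=\tau\sqrt{k(k+1)},\qquad \varepsilon=\tau\sqrt k,\qquad \gamma=\frac{\tau\zeta}{50\sqrt n},\qquad d=\lceil8n^2/\gamma^2\rceil.$$

The space is $\mathbb R\times(\mathbb R^d\times\mathbb R^d)^n$. Let $e_0$ be the first coordinate vector, and call a vector *horizontal* if it is orthogonal to $e_0$. Write $x^{[l]}\in\mathbb R^d\times\mathbb R^d$ for block $l$ of $x$.

The body depends on a hidden word $s\in\{1,\dots,d\}^n$. Let $a_l$ and $b_l$ be the $s_l$-th coordinate vectors in the first and second halves of block $l$. Define
$$v_m=\tau\sum_{l\le m}a_l+\Delta b_m,\qquad m=1,\dots,n.$$
The padding $P_m$ is the set of horizontal $p$ with
$$p^{[l]}=0\ \ (l<m),\qquad\|p^{[m]}\|\le\gamma,\qquad\|p^{[l]}\|\le2\gamma\ \ (l>m).$$
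Finally, let
$$F_m=2e_0+v_m+P_m,\qquad\mathcal K^m=\operatorname{conv}(\mathbb B\cup F_1\cup\dots\cup F_m),\qquad\mathcal K_s=\mathcal K^n.$$

We have $\|v_m\|\le1$, and every padding vector has norm at most $\kappa:=2\gamma\sqrt n=\tau\zeta/25$. Hence $\mathbb B\subseteq\mathcal K_s\subseteq3\mathbb B$. Note that $\mathcal K^m$ depends only on $s_1,\dots,s_m$.

An offline solver has its whole target from the start. Two calls let it recover the word up to the last symbol correlated with that target, and the influence of later symbols decays geometrically.

**Lemma 1** *There is a solver that, for every $s$, every oracle, every $y$ and every $N\ge1$, makes at most $N+2$ calls and returns $x\in\mathcal K_s$ with*
$$\operatorname{err}(x)\le4\varepsilon^2\,\frac kN\,e^{-N/(2k)}+\zeta.$$
*If $N\ge n$, the error is zero.*

Online, the losses move along the word faster than the learner can explore it.

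**Lemma 2** *Let $n=2k+2BT$. For every randomized learner with at most $BT$ calls, there are a word $s$, an oracle and fixed linear losses with $G\le3$ such that $\mathbb ER(T)\ge\varepsilon T/8$. If $\tau^2n\le\varepsilon/8$, the same bound holds for fixed quadratic losses with identity Hessian and $G\le6$.*

The two lemmas also cover linear convergence.

**Corollary 1** *For every integer $k\ge1$, there is a family of bodies containing $\mathbb B$ whose offline error after $N$ calls is at most $25e^{-N/(2k)}$, and on which every learner with $T$ calls has worst-case expected regret at least*

- *$\sqrt{kT}/24$ for linear losses with $G\le3$, if $T\ge k^2$;*
- *$k/256$ for 1-strongly convex losses with $G\le6$, if $T\ge k^{3/2}$.*

### Methods That Use Only Convex Combinations

The solver of Lemma 1 infers feasible points that the oracle never returned. Frank-Wolfe methods do not do this. Call a solver or learner *hull-based* if its outputs lie in the convex hull of $0$ and the answers received so far. Algorithm 1 is hull-based whenever its solver is. The same exponents are optimal within this class, even if the body is known.

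**Theorem 3** *For every $r\ge1$, there is a family whose labels determine its bodies and which has offline rate $r$ with a hull-based solver, such that the following holds. Every randomized hull-based learner with $T$ calls has worst-case expected regret $\Omega(T^{(r+2)/(2r+2)})$ for convex losses and $\Omega(T^{2/(r+2)})$ for 1-strongly convex losses, with $G\le6$.*

## Theoretical Analysis

### Proof of Theorem 1

Let $x_t^*=\Pi(y_t)$. By (1) and nonexpansiveness of $\Pi$, for $t$ in epoch $j+1$ and any $i$,
$$\|x_t-x_i^*\|\le\sqrt C\,(BL(t_j))^{-r/2}+\|y_i-y_{t_j}\|.\tag{4}$$

For convex losses, $x_t^*$ is the regularized leader for the regularizer $\|x\|^2/(2\eta)$. Its standard regret bound (Hazan 2016) gives
$$R(T)\le\frac9{2\eta}+\eta G^2T+G\sum_t\|x_t-x_t^*\|.$$
Take a constant epoch length $L$ and $\eta=1/(G\sqrt{LT})$. For $i=t$, the last term of (4) is at most $2L\eta G$. In the first epoch, $\|x_t-x_t^*\|\le L\eta G$. Thus
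$$R(T)\le8G\sqrt{LT}+G\sqrt C\,T(BL)^{-r/2}.$$
The choice $L=\lceil(T/B^r)^{1/(r+1)}\rceil$ proves the first bound.

For strongly convex losses, the regret is at most the regret on the surrogates $\langle g_t,x\rangle+\frac\lambda2\|x-x_t\|^2$. These are $(G+6\lambda)$-Lipschitz on $\mathcal K$, and $x_{t+1}^*$ minimizes the sum of the first $t$ of them. The be-the-leader inequality (Wan and Zhang 2021, Lemma 3) gives
$$R(T)\le(G+6\lambda)\sum_t\|x_t-x_{t+1}^*\|.$$
Take $L(t)=\lceil(t^2/B^r)^{1/(r+2)}\rceil\le t$, so the first epoch has one round. For $t$ in epoch $j+1$, we have $t\le4t_j$ and $t+1-t_j\le2L(t)$. By (2),
$$\|y_{t+1}-y_{t_j}\|\le4(3+G/\lambda)L(t)/t.$$
Hence (4) gives $\|x_t-x_{t+1}^*\|=O\big(1/t+(Bt)^{-r/(r+2)}\big)$. Summing over $t$ completes the proof. ∎

### Proof of Theorem 2 and Corollary 1

Let $Q=BT$ and $n=2k+2Q$. We use two settings, in both of which $n\le4Q$.

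*Setting (a): $k\le\sqrt Q$ and $\tau=1/(3\sqrt Q)$.* The left side of (3) is at most $6/9$. Here $\varepsilon=\sqrt{k/Q}/3$, and Lemma 2 gives regret at least $T\sqrt{k/Q}/24$ for linear losses.

*Setting (b): $k\le Q^{2/3}$ and $\tau=\sqrt k/(32Q)$.* The left side of (3) is at most $(4kQ+2k^3)/(1024Q^2)<1$. Here $\varepsilon=k/(32Q)$ and $\tau^2n\le\varepsilon/8$. Lemma 2 gives regret at least $Tk/(256Q)$ for quadratic losses.

For Theorem 2, take $k=\lfloor Q^{1/(r+1)}\rfloor$ in (a), $k=\lfloor Q^{2/(r+2)}\rfloor$ in (b), and $\zeta=n^{-r}$. The family consists of the resulting bodies for all $Q$ and all words. The regret bounds follow from $\lfloor z\rfloor\ge z/2$ for $z\ge1$. The dimension $1+2nd$ is polynomial in $Q$.

It remains to check the offline rate. In both settings, $\varepsilon^2\le k^{-r}$. By Lemma 1, the error after $N+2$ calls is zero if $N\ge n$. Otherwise it is at most
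$$N^{-r}\Big(1+4(N/k)^{r-1}e^{-N/(2k)}\Big),$$
and the factor in parentheses is bounded in terms of $r$ alone. For a budget of one or two calls, return the oracle's answer $x$ to the query $y$. Since $\langle y,x-\Pi(y)\rangle\ge0$, its error is at most $\|x\|^2\le9$. This proves Theorem 2.

For Corollary 1, fix $k$, take $Q=T$ and $\zeta=e^{-n}$, and include both settings for all admissible $T$. By (3), $\varepsilon^2k\le1$. The error after $N+2$ calls is therefore at most $5e^{-N/(2k)}$. Together with the bound of 9 for smaller budgets, this gives the stated offline guarantee. The regret bounds are those of the two settings. ∎

### Proof of Lemma 1

Let $h_m(\theta)=\max_{x\in F_m}\langle\theta,x\rangle$. Explicitly,
$$h_m(\theta)=\langle\theta,2e_0+v_m\rangle+\gamma\|\theta^{[m]}\|+2\gamma\sum_{l>m}\|\theta^{[l]}\|.$$
Define
$$\phi_l(\theta)=\langle\theta,\tau a_l+\Delta b_l\rangle-\gamma\|\theta^{[l]}\|,\qquad\psi_l(\theta)=-\Delta\langle\theta,b_l\rangle-\gamma\|\theta^{[l]}\|.$$
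Both have absolute value at most $2\|\theta^{[l]}\|$, and
$$h_{m+1}(\theta)-h_m(\theta)=\psi_m(\theta)+\phi_{m+1}(\theta).\tag{5}$$
Call block $l$ *quiet for $\theta$* if $\phi_l(\theta)\le0$ and $\psi_l(\theta)\le0$. If all blocks after $j$ are quiet, then
$$h_{j+1}(\theta)\ge h_{j+2}(\theta)\ge\dots\ge h_n(\theta).\tag{6}$$

**Reading an answer.** To *ask* a horizontal vector $\theta$ means to query $\bar\theta=\theta+(1+2\|\theta\|)e_0$. Then $h_m(\bar\theta)\ge2+3\|\theta\|>\|\bar\theta\|$, so no point of $\mathbb B$ is optimal. The answer lies in the convex hull of those $F_m$ that maximize $h_m(\theta)$.

In the first half of block $i$ of such an answer, every coordinate other than $s_i$ is at most $2\gamma$. If all maximizing indices are at least $l$, then coordinate $s_i$ is at least $\tau-\gamma>2\gamma$ for each $i\le l$. Reading the coordinates that exceed $2\gamma$ thus gives only correct symbols, and these include $s_1,\dots,s_l$.

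**Jumping.** Given any $z$, one call reveals $s_1,\dots,s_l$ for every $l$ with $\phi_l(z)>0$. To see this, let $\delta_l$ be the smallest positive value of $\phi_l(z)$ over the $d$ possible symbols $s_l$, or $1$ if there is none. The solver can compute $\delta_l$. It chooses weights recursively so that
$$\omega_l\delta_l>4\sum_{i<l}\omega_i\|z^{[i]}\|,$$
and asks the vector with blocks $\theta^{[l]}=\omega_lz^{[l]}$. If $\phi_l(z)>0$ and $m<l$, summing (5) gives
$$h_l(\theta)-h_m(\theta)\ge\omega_l\delta_l-4\sum_{i<l}\omega_i\|z^{[i]}\|>0.$$
All maximizing indices are therefore at least $l$, as required.

Apply this first to $z=y$. Then apply it to the vector $z$ obtained from $y$ by zeroing the first half and negating the second half of each block. For this vector, $\phi_l(z)\ge\psi_l(y)$. After the two calls, the solver knows a prefix $s_1,\dots,s_j$, with $j\ge1$, such that all blocks after $j$ are quiet for $y$.

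**Walking.** Suppose $s_i$ is known and $i<n$. For $\theta=a_i-b_i$, the score $h_m(\theta)$ equals $2\sqrt2\gamma$ if $m<i$, equals $\tau-\Delta+\sqrt2\gamma$ if $m=i$, and equals $\tau$ if $m>i$. The last value is strictly the largest, so asking $\theta$ reveals $s_{i+1}$.

After at most $N$ such calls, the solver knows $\mathcal K^{\min(j+N,n)}$. It returns the projection of $y$ onto this set. The result is exact if $j+N\ge n$, so assume that $j+N<n$.

**Cutting off the tail.** Write
$$\Pi(y)=\mu_0q+u,\qquad u=\sum_{m\ge1}\mu_m(2e_0+v_m+p_m),$$
where $q\in\mathbb B$, $p_m\in P_m$, and $(\mu_0,\dots,\mu_n)$ is a probability vector. Let $S_l=\sum_{m\ge l}\mu_m$ for $l\ge1$. Then
$$\Big\|\sum_{m\ge1}\mu_mv_m\Big\|^2=\tau^2\sum_{l\ge1}\big[S_l^2+k(k+1)(S_l-S_{l+1})^2\big].\tag{7}$$
For any finitely supported sequence $S$, let $\mathcal E(S)$ be the sum of the bracketed terms over $l>j$. The identity
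$$a^2+k(k+1)(a-b)^2=(k+1)(a^2-b^2)+((k+1)b-ka)^2$$
gives
$$\mathcal E(S)=(k+1)S_{j+1}^2+\sum_{l>j}\big((k+1)S_{l+1}-kS_l\big)^2.\tag{8}$$

Put $\rho=k/(k+1)$ and define
$$H_{j+1+i}=S_{j+1}\frac{\rho^i-\rho^N}{1-\rho^N}\qquad(0\le i\le N),$$
with $H_l=0$ afterwards. By (8),
$$\mathcal E(H)\le(k+1)S_{j+1}^2+\frac N{(\rho^{-N}-1)^2},\qquad\mathcal E(\max(S,H))\ge(k+1)S_{j+1}^2.$$
Pairing minima with minima and maxima with maxima does not increase a sum of two squared differences. Hence
$$\mathcal E(\min(S,H))+\mathcal E(\max(S,H))\le\mathcal E(S)+\mathcal E(H).$$
Combining these inequalities yields
$$\mathcal E(\min(S,H))-\mathcal E(S)\le\frac N{(\rho^{-N}-1)^2}\le\frac{4k^2}Ne^{-N/(2k)}.\tag{9}$$
The last step uses $\rho^{-N}\ge e^{N/(2k)}$ and $e^z-1\ge ze^{z/2}$ for $z\ge0$.

Let $S'_l=S_l$ for $l\le j$ and $S'_l=\min(S_l,H_l)$ for $l>j$. This sequence is nonincreasing, agrees with $S$ through index $j+1$, and vanishes after index $j+N$. Set
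$$\mu'_m=S'_m-S'_{m+1},\qquad u'=\sum_{m\ge1}\mu'_m(2e_0+v_m+p'_m),$$
where $p'_m$ maximizes $\langle y,\cdot\rangle$ over $P_m$. Then $u'+\mu_0\mathbb B\subseteq\mathcal K^{j+N}$. Summation by parts and (6) give
$$\langle y,u'-u\rangle\ge\sum_{m\ge1}(\mu'_m-\mu_m)h_m(y)=\sum_{l=j+2}^n(S'_l-S_l)\big(h_l(y)-h_{l-1}(y)\big)\ge0.$$

The vectors $u$ and $u'$ have the same $e_0$-coordinate. The paddings contribute at most $4\kappa+\kappa^2\le\zeta$ to $\|u'\|^2-\|u\|^2$. By (7) and (9),
$$\|u'-y\|^2-\|u-y\|^2\le4\varepsilon^2\frac kNe^{-N/(2k)}+\zeta.$$
Finally, the squared distance from $y$ to $u+\mu_0\mathbb B$ is $(\|u-y\|-\mu_0)_+^2$. This is a nondecreasing, 1-Lipschitz function of $\|u-y\|^2$. Since $\Pi(y)\in u+\mu_0\mathbb B$, some point of $u'+\mu_0\mathbb B$ satisfies the claimed error bound, and so does the solver's output. ∎

### Proof of Lemma 2

**The losses.** Put $m_t=k+2Bt$, so that $m_T=n-k$. Define
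$$w_t=\frac1{\sqrt k}\sum_{l=m_t-k+1}^{m_t}(b_l-a_l),\qquad q_t=\frac1{\sqrt k}\sum_{l=m_t+1}^{m_t+k}(a_l+b_l),$$
$$\ell_t(x)=\langle w_t-2e_0,x\rangle+4+\varepsilon.$$
We use $f_t=\ell_t$, whose constant term does not affect regret, or $f_t=\ell_t+\frac12\|x-2e_0\|^2$. Their gradients on $\mathcal K_s$ have norm at most $\sqrt6$ and $\sqrt6+3$, respectively. Both losses depend only on $s_1,\dots,s_{m_t}$. The vector $q_t$ is used only in the analysis.

Since $\Delta\ge k\tau$,
$$\begin{aligned}\langle w_t,v_m\rangle&\ge0,&\langle q_t,v_m\rangle&=0&&(m\le m_t),\\ \langle w_t,v_m\rangle&=-\varepsilon,&\langle q_t,v_m\rangle&\ge\varepsilon&&(m>m_t).\end{aligned}$$
It follows that every $x\in\mathcal K_s$ satisfies
$$\ell_t(x)\ge-2\kappa,\qquad\ell_t(x)+\langle q_t,x\rangle\ge\varepsilon-2\kappa.\tag{10}$$
Indeed, both inequalities hold on each $F_m$ because $\|w_t\|\le\|w_t+q_t\|=2$. They hold on $\mathbb B$ because the linear parts have norm less than 4.

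The comparator is $u=2e_0+\frac1k\sum_{m>n-k}v_m$. It satisfies
$$\ell_t(u)=0,\qquad\tfrac12\|u-2e_0\|^2\le\tfrac12\tau^2(n+k+1)\le\tau^2n.\tag{11}$$

**Each call reveals at most one symbol.** Let the oracle use the first set in the list $\mathbb B,F_1,\dots,F_n$ that attains the maximum. Within each Euclidean ball involved, it picks the radial maximizer, or the center if the relevant part of the query is zero. By (6), if all blocks after $j<n$ are quiet, the answer is the same as for $\mathcal K^{j+1}$.

Fix the learner's random seed and draw $s$ uniformly. Consider an auxiliary game with a counter $j$, initially $m_0=k$, in which $s_1,\dots,s_j$ are exposed.

- After a query, replace $j$ by $\min(j+1,n)$ and answer with the oracle for $\mathcal K^j$.
- After play $t$, replace $j$ by $\max(j,m_t)$ and reveal $f_t$.

Call queries and plays *messages*, and extend the learner arbitrarily to histories that cannot occur in the real game. When a message is sent, it and the counter are determined by the exposed symbols. The remaining symbols are conditionally independent and uniform.

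A message $\theta$ is *bad* if, for some $l>j$,
$$|\langle\theta,a_l\rangle|+|\langle\theta,b_l\rangle|>\gamma\|\theta^{[l]}\|.$$
The conditional second moment of the left side is at most $2\|\theta^{[l]}\|^2/d$. By Markov's inequality and a union bound, the first $BT+T\le n$ messages contain a bad one with probability at most $2n^2/(\gamma^2d)\le1/4$.

Since $\tau,\Delta\le1$, all unexposed blocks are quiet for a query that is not bad. Thus, with probability at least $3/4$, the real and auxiliary games coincide and contain no bad message. Call this the good event.

**The learner is behind in half of the rounds.** Work on the good event. Let $D_t=(j-m_t)_+$ at the moment of play $t$, with $D_0=0$. Let $c_t$ count the calls between plays $t-1$ and $t$. Then $D_t\le(D_{t-1}+c_t-2B)_+$, and so
$$D_t\le D_{t-1}+c_t-2B\cdot\mathbf 1\{D_t>0\}.$$
Summing and using $\sum_tc_t\le BT$ shows that $D_t=0$ in at least $T/2$ rounds.

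In such a round, all blocks of $q_t$ are unexposed. By Cauchy-Schwarz, $\langle q_t,x_t\rangle\le\gamma\|x_t\|\le3\gamma$. Using (10), $\gamma\le\varepsilon/50$ and $\kappa\le\varepsilon/25$, we obtain
$$\sum_t\ell_t(x_t)\ge\frac T2(\varepsilon-3\gamma)-2\kappa T\ge\frac38\varepsilon T.$$
Outside the good event, (10) still bounds this sum below by $-\varepsilon T/8$.

In the quadratic case, (11) shows that the added term lowers the regret against $u$ by at most $\tau^2nT\le\varepsilon T/8$. In both cases, the regret is therefore at least $\varepsilon T/4$ on the good event and at least $-\varepsilon T/4$ otherwise. Its expectation is at least $\varepsilon T/8$. Averaging over the seed and then fixing a word that attains at least the average proves the lemma. ∎

### Proof of Theorem 3

Choose
$$L=\lfloor T^{1/(r+1)}\rfloor,\quad\varepsilon=\tfrac12\sqrt{L/T}\qquad\text{or}\qquad L=\lfloor T^{2/(r+2)}\rfloor,\quad\varepsilon=\frac L{16T}$$
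for convex or strongly convex losses, respectively. In both cases, $\varepsilon^2\le L^{-r}$. Let $k=8L$, $M=\lceil T/L\rceil\le2T/L$, $d=32MT$ and $\Delta=\varepsilon\sqrt k$. With $\mathbb B^d$ the unit ball of $\mathbb R^d$, define
$$\mathcal K=(\varepsilon\mathbb B^d)^M\times\operatorname{conv}\{w^1,\dots,w^k\},\qquad w^i=\Delta(e_i-\mathbf 1/k)\in\mathbb R^k.$$
This is a body because $M\varepsilon^2+\Delta^2\le3$. The family consists of these bodies for all $T$.

**Offline.** The solver computes $\Pi(y)=(z^*,w^*)$. If $N\ge k$, let $w=w^*$. Otherwise, consider the average of $N$ independent vertices $w^i$ drawn with mean $w^*$. Substituting it for $w^*$ raises the expected squared distance to $y$ by at most $\Delta^2/N$. Let $w$ be the best such average. Since $N<k$, its error is at most
$$\Delta^2/N\le8^rk^{1-r}/N\le8^rN^{-r}.$$

Write $z^*=(z^++z^-)/2$, where all $M$ blocks of $z^\pm$ have norm $\varepsilon$. This is possible because $d\ge2$. Each point $(z^\pm,w^i)$ is the unique maximizer when it is itself used as the query. Hence $(z^*,w)$ is a convex combination of at most $2N$ answers. A budget of one call is handled as in Theorem 2. The family thus has offline rate $r$ with a hull-based solver.

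**Online.** Let the oracle return extreme points. Split the rounds into $M$ phases of length at most $L$. In phase $j$, use the nonnegative loss
$$f(z,w)=\varepsilon-\langle\xi_j,z_j\rangle+\|w\|,$$
where the $\xi_j$ are independent uniform coordinate vectors of $\mathbb R^d$. The comparator $(\varepsilon\xi_1,\dots,\varepsilon\xi_M,0)$ has loss zero in every round.

In phase $j$, call an answer *old* if it was received before $\xi_j$ was revealed, and *new* otherwise. An old answer has $\langle\xi_j,z_j\rangle>\varepsilon/4$ with probability at most $16/d$. With probability at least $1/2$, this happens for no old answer in any phase. Assume this event.

Phases with more than $k/4=2L$ new answers cover at most $T/2$ rounds. Consider a play $(z,w)$ in any other phase, and let $\mu$ be its total weight on new answers. Then
$$\varepsilon-\langle\xi_j,z_j\rangle\ge\tfrac34(1-\mu)\varepsilon.$$
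Moreover, $w=\Delta(p-\mathbf 1/k)$ for a probability vector $p$ with mass at least $\mu$ on at most $k/4$ coordinates. Cauchy-Schwarz gives $\|w\|\ge2\varepsilon(\mu-1/4)_+$. The loss of this play is therefore at least $\varepsilon/2$.

The expected regret is at least $\varepsilon T/8$, which proves the convex bound. For strongly convex losses, add $\frac12\|(z,w)\|^2$ to every loss. The comparator then pays $M\varepsilon^2/2\le\varepsilon/16$ per round, leaving expected regret at least $\varepsilon T/16=L/256$. In both cases, $G\le\sqrt2+3\le6$. ∎

## Conclusion and Future Work

We have determined the optimal dimension-free regret implied by an offline rate of $O(N^{-r})$, for every $r\ge1$ and every number of calls per round. In particular, the two exponents that Wan and Zhang obtained over strongly convex sets are the best consequences of a $1/N^2$ rate alone. The case $r=1$ shows that their third bound, $O(T^{2/3})$ for strongly convex losses over general sets, is optimal outright.

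Our solvers are designed for their families, and we do not claim that Frank-Wolfe itself is fast on these bodies. It remains open whether the lower bounds persist when a prescribed method, such as fully corrective Frank-Wolfe, must attain the offline rate.

## References

Abernethy, J.; Bartlett, P. L.; Rakhlin, A.; and Tewari, A. 2008. Optimal strategies and minimax lower bounds for online convex games. In *COLT*.

Aggarwal, V. 2026. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.

Garber, D.; and Hazan, E. 2015. Faster rates for the Frank-Wolfe method over strongly-convex sets. In *ICML*.

Garber, D.; and Hazan, E. 2016. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization* 26(3).

Garber, D.; and Kretzu, B. 2021. Revisiting projection-free online learning: The strongly convex case. In *AISTATS*.

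Garber, D.; and Kretzu, B. 2022. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In *COLT*.

Grimmer, B.; and Liu, N. 2026. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

Hazan, E. 2016. Introduction to online convex optimization. *Foundations and Trends in Optimization* 2(3–4).

Hazan, E.; and Kale, S. 2012. Projection-free online learning. In *ICML*.

Jaggi, M. 2013. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*.

Lan, G. 2013. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

Mhammedi, Z. 2022. Exploiting the curvature of feasible sets for faster projection-free online learning. arXiv:2205.11470.

Pokutta, S. 2026. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.

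Sinha, M. 2026. Lower bounds for linear-oracle online learning. arXiv:2609.38375.

Wan, Y.; and Zhang, L. 2021. Projection-free online learning over strongly convex sets. In *AAAI*.

Weibel, J.; Gaillard, P.; Koolen, W. M.; and Taylor, A. 2026. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.

Woodworth, B.; and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NIPS*.
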